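# On doubly-sublinear interactive proofs for distributions: a simpler proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive proof of proximity for a property of distributions is *doubly-sublinear* if its verifier needs far fewer samples than a tester and its honest prover needs far fewer samples than a learner. Goldreich and Rothblum (*ECCC*, TR25-200) showed that such proof systems exist, even with a verifier that takes $O(1/\epsilon^2)$ samples.

We give a simpler proof of their main theorem. It uses a single property, defined by one inequality, with short binary strings in place of polynomials over a growing field. For every proximity parameter $\epsilon\le 1/20$, the prover's sample complexity is within a constant factor of the complexity of testing. The proof also saves a logarithmic factor in communication.

## Contents

1. Introduction
2. Testers, learners and ds-IPPs
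3. The basic construction
4. The lower bound for testing
   - 4.1 Choosing the code
   - 4.2 Making testing as expensive as proving

## 1 Introduction

In an *interactive proof of proximity* (IPP) for distributions, as defined by Chiesa and Gur [5], a verifier draws a few points from an unknown distribution and then questions a prover that it does not trust. It should be convinced when the distribution has a given property, and should not be fooled when the distribution is $\epsilon$-far from that property. The IPP is *doubly-sublinear* (a ds-IPP) if, in terms of samples, verifying is much cheaper than testing and honest proving is much cheaper than learning.

The main theorem of Goldreich and Rothblum [8, Thm. 3] concerns any $t=t(n)\le n/O(\log n)$ and $T=t\log_2 n$. It asserts that some property of distributions over $[2n^2/t]$ has

- learning complexity $\Omega(n)$;
- testing complexity $\Theta(T/\epsilon^2)$;
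- a ds-IPP with $O(1/\epsilon^2)$ samples for the verifier, $O(T/\epsilon^2)$ samples for the prover, and $O(\epsilon^{-2}\log^2 n)$ bits of communication.

We prove this theorem for the entire range of $t$, with communication $O(\epsilon^{-2}\log n)$. The upper bounds hold for all $\epsilon\in(0,1]$. The lower bounds necessarily require $\epsilon$ to be below some constant, and ours is $1/20$.

The property in [8] requires the support of the distribution to fit $t$ low-degree polynomials over a field $\mathcal F$ of size $n/t$. It is then augmented by a random process in order to make learning hard. We keep the division into $t$ blocks, the use of bounded independence in each block, and the protocol in which the verifier asks for the blocks that it has sampled. Our property says that *some sequence of $t$ short binary codewords is contradicted by a sample-point with probability at most $1/4$*. This simplifies matters in three ways.

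1. The sequence has only $O(T)$ bits, so the honest prover is analyzed by a plain union bound. With polynomials, that union bound loses a factor of $\log|\mathcal F|$ at constant $\epsilon$, and a finer argument is needed.
2. The hard instances that lack the property come from a coset of the code. All of them are far from the property, so no probabilistic analysis of their distance is required.
3. There is no augmentation step. The unused points of the domain already make learning hard.

We do add one step (Claim 6), whose only purpose is to obtain the factor $1/\epsilon^2$ in the testing lower bound. This factor is stated in [8], but the lower bound argued there is $\Omega(T)$. In fact, obtaining it for all small $\epsilon$ requires a change of property.¹

**Credits.** The closest earlier work is [8], from which we take the framework described above. Doubly-sublinear proofs were first studied for functions [1], and they are ruled out for several natural properties of distributions in [10]. Protocols that verify farness with very few samples appear in [4, 7], and verifying claims about the best hypothesis in a class is the subject of [9].

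Our tools are known. The honest prover minimizes empirical error, the code is obtained by Varshamov's greedy argument [12], and large dual distance is a familiar source of testing lower bounds (e.g., [2]). Claim 6 adapts the emulation of noisy observations by rare exact ones, as used by Duc, Dziembowski and Faust [6] in the study of leakage.

**The rest of this paper.** Section 2 fixes the terminology. Section 3 defines the property and proves everything except the testing lower bound, which is proved in Section 4. The theorem is stated formally at the end of that section.

> ¹ The property behind [8, Thm. 3] consists of the distributions whose support lies in one of $|\mathcal F|^{O(T)}$ fixed sets. An $\epsilon$-far distribution gives each of these sets probability below $1-\epsilon$. By a union bound, one can test by checking whether $O(\epsilon^{-1}T\log n)$ sample-points all lie in one of the sets. This number is $o(T/\epsilon^2)$ when $\epsilon=o(1/\log n)$.

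## 2 Testers, learners and ds-IPPs

A property $\mathcal D$ is a set of distributions over a finite domain, where both depend on a parameter $n$. A distribution $X$ is *$\epsilon$-far* from $\mathcal D$ if its total variation distance from each member of $\mathcal D$ exceeds $\epsilon$. Every algorithm below, including the honest prover, receives $n$, $\epsilon$ and its own independent sample-points from $X$. The number of these points is its *sample complexity*.

**Definition 1** (the three tasks): *Each of the following guarantees must hold with probability at least $2/3$.*

1. *A* tester *accepts if $X\in\mathcal D$, and rejects if $X$ is $\epsilon$-far from $\mathcal D$.*
2. *A* learner *outputs a distribution within distance $\epsilon$ of $X$, provided that $X\in\mathcal D$.*
3. *In an* IPP*, the verifier accepts when $X\in\mathcal D$ and it interacts with the honest prover* (completeness)*. It rejects when $X$ is $\epsilon$-far from $\mathcal D$, against any prover strategy, even one that depends on $X$* (soundness)*.*

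An IPP is a *ds-IPP* if, as $n$ grows, the sample complexity of its verifier is little-$o$ of that of testing, and the sample complexity of its honest prover is little-$o$ of that of learning.

We use two textbook results. The first is Hoeffding's inequality [11]: the average of $s$ independent $\{0,1\}$-valued variables exceeds its expectation by at least $\eta$ with probability at most $e^{-2\eta^2s}$, and likewise for downward deviations. The second is the following (see, e.g., [3]).

**Fact 2** (learning an arbitrary distribution): *For $K\ge2$ and $\epsilon\le1/20$, learning the set of all distributions over $K$ points requires $\Omega(K/\epsilon^2)$ sample-points.*²

> ² The learning bound stated in [8] needs only $\Omega(K)$, which is easy to see. Let $X$ be uniform over a set that contains one random point from each of $\lfloor K/2\rfloor$ disjoint pairs. If the sample misses at least half of the pairs, then switching the choice in all missed pairs gives an equally likely distribution at distance at least $1/2$ from $X$. No output is $\epsilon$-close to both.

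## 3 The basic construction

Let
$$d=\lceil\log_2 n\rceil,\qquad k=10d,\qquad N=tk=\Theta(T),\qquad M=\lfloor 2n^2/t\rfloor .$$
Since $t=O(n/\log n)$, we have $N/M=O(1/\log n)$. We assume that $n$ is large enough so that $t\le n$ and $4N\le M$.

We view an $N$-bit string as $t$ *blocks* of length $k$, and call the pairs $x=(i,j)\in[t]\times[k]$ *positions*. We identify $2N$ points of the domain $[M]$ with the pairs $(x,b)$, where $x$ is a position and $b\in\{0,1\}$ is a *label*. The other points of $[M]$ are *blank*. A point $(x,b)$ *contradicts* a string $c\in\{0,1\}^N$ if $b\ne c_x$, whereas a blank point contradicts nothing. Let
$$\mathrm{err}_X(c)=\Pr[X\text{ contradicts }c].$$
For a nonempty set $C\subseteq\{0,1\}^k$, the property is
$$\mathcal D=\{X:\ \mathrm{err}_X(c)\le 1/4\ \text{ for some } c\in C^t\}.$$
Everything in this section holds for any such $C$.

Every distribution over the blank points is in $\mathcal D$, and there are at least $M/2\ge n$ blank points. Hence, by Fact 2, learning $\mathcal D$ requires $\Omega(M/\epsilon^2)$ sample-points when $\epsilon\le1/20$.

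**Claim 3** (distance from $\mathcal D$): *$X$ is $\epsilon$-far from $\mathcal D$ if and only if $\mathrm{err}_X(c)>1/4+\epsilon$ for every $c\in C^t$.*

**Proof:** The quantity $\mathrm{err}_X(c)$ is the probability of an event, so it changes by at most $\epsilon$ when $X$ moves by distance at most $\epsilon$. This gives the "if" direction. Conversely, if $\mathrm{err}_X(c)\le1/4+\epsilon$ for some $c\in C^t$, then moving mass at most $\epsilon$ from this event to a blank point yields a member of $\mathcal D$. ∎

**The protocol.** The honest prover takes $s'=\lceil32N/\epsilon^2\rceil$ sample-points, and selects a string $c=(c_1,\dots,c_t)\in C^t$ that is contradicted by the fewest of them. The verifier takes $s=\lceil16/\epsilon^2\rceil$ sample-points.

1. For each of its sample-points, the verifier sends the block index $i$, or $0$ if the point is blank.
2. The prover answers each nonzero index $i$ with a $k$-bit string $y$. The honest answer is $c_i$.
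3. A sample-point $((i,j),b)$ counts as an *error* if the corresponding answer has $y_j\neq b$. The verifier accepts if and only if all answers are in $C$ and there are at most $(1/4+\epsilon/2)\cdot s$ errors.

**Claim 4** (correctness): *This protocol is an IPP for $\mathcal D$.*

**Proof:** If the prover answers according to a fixed $c\in C^t$, then the number of errors is binomial with parameters $s$ and $\mathrm{err}_X(c)$.

*Completeness.* By Hoeffding's inequality and a union bound, the prover's sample estimates $\mathrm{err}_X(c)$ to within $\epsilon/8$ for all $c\in C^t$, except with probability $2^N\cdot 2e^{-N}<1/6$. If these estimates hold and $X\in\mathcal D$, then the selected string has $\mathrm{err}_X(c)\le1/4+\epsilon/4$. The verifier then rejects with probability at most $e^{-2}<1/6$.

*Soundness.* We may assume that the prover is deterministic and that all its answers are in $C$. Conditioned on the verifier's message, the answers are fixed and the sample-points are still independent, each being conditioned only on its own block index. Hence the errors are independent events, and the prover does best by minimizing the probability of each of them separately.

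The answer that does so depends only on the block index and on $X$. Thus, some optimal prover answers according to a fixed $c\in C^t$. If $X$ is $\epsilon$-far from $\mathcal D$, then $\mathrm{err}_X(c)>1/4+\epsilon$ by Claim 3, and the verifier accepts with probability at most $e^{-8}$. ∎

**Summary.** The verifier takes $O(1/\epsilon^2)$ sample-points, the honest prover takes $O(T/\epsilon^2)$, and they exchange $O(s\cdot(k+\log t))=O(\epsilon^{-2}\log n)$ bits. Running both parties gives a tester of sample complexity $O(T/\epsilon^2)$.

## 4 The lower bound for testing

It remains to choose $C$ so that this tester is optimal up to a constant factor.

### 4.1 Choosing the code

**Claim 5** (a code and a distant coset): *There are a linear space $C\subseteq \mathrm{GF}(2)^k$ and a coset $C'$ of it such that:*

1. *Any $d$ coordinates of a random element of $C$ are uniform and independent, and the same holds for $C'$.*
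2. *Every element of $C'$ differs from every element of $C$ in more than $d$ coordinates.*

**Proof:** Both parts follow from the bound $B=\sum_{i\le d}\binom{k}{i}\le(ek/d)^d<2^{5d}$.

Choose $a_1,\dots,a_k\in\mathrm{GF}(2)^{5d}$ one at a time, each differing from all sums of at most $d$ earlier vectors, including the empty sum. This is possible because at most $B$ vectors are excluded at each step. Any $d$ of the chosen vectors are linearly independent. Hence Part 1 holds for
$$C=\{(\langle a_1,u\rangle,\dots,\langle a_k,u\rangle):u\in\mathrm{GF}(2)^{5d}\}$$
and for all its cosets. At most $2^{5d}B<2^k$ strings are within Hamming distance $d$ of $C$. Take any other string $w$, and let $C'=C+w$. ∎

From now on, $\mathcal D$ refers to this code $C$. The code does not depend on $\epsilon$, and the search that finds it takes $\mathrm{poly}(n)$ time.

### 4.2 Making testing as expensive as proving

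Fix $\epsilon\le1/20$ and let $\delta=10\epsilon\le1/2$. For $z\in\{0,1\}^N$, define $X_z$ by setting, for every position $x$,
$$\Pr[X_z=(x,z_x)]=\frac{1/4+\delta}{N},\qquad \Pr[X_z=(x,1-z_x)]=\frac{1/4}{N},$$
and placing the remaining mass, $1/2-\delta$, on one fixed blank point. Then
$$\mathrm{err}_{X_z}(c)=\frac14+\delta\cdot\frac{|\{x:c_x\ne z_x\}|}{N}.$$
Hence $X_z\in\mathcal D$ for every $z\in C^t$. On the other hand, every $z\in(C')^t$ differs from every $c\in C^t$ in more than $td=N/10$ positions, and so $X_z$ is $\epsilon$-far from $\mathcal D$ by Claim 3.

To show that these two cases are hard to distinguish, we generate a sample of $X_z$ while reading few bits of $z$. For constant $\epsilon$ it suffices to read $z$ at all the sampled positions, since $m$ sample-points cover $d$ given positions with probability at most $(m/N)^d$. The next claim exploits the fact that, for small $\epsilon$, the labels hardly depend on $z$.

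**Claim 6** (sampling while reading little): *For every $m$, there is a randomized procedure that selects a set $R$ of positions independently of $z$, reads $z$ only on $R$, and outputs $m$ independent sample-points of $X_z$. For every set $S$ of $d$ positions, it satisfies*
$$\Pr[S\subseteq R]\le(400\epsilon^2m/N)^{d/2}.$$

**Proof:** Under $X_z$, each position $x$ has probability $(1/2+\delta)/N\le1/N$, regardless of $z$. Given the position, the label equals $z_x$ with probability $(1+\gamma)/2$, where $\gamma=\delta/(1/2+\delta)\le20\epsilon$. The procedure first generates the $m$ sample-points without their labels, which requires no access to $z$.

Suppose that position $x$ occurs $r_x$ times. Its labels should be drawn from $Q_{z_x}$, where $Q_b$ is the distribution of $r_x$ independent bits that each equal $b$ with probability $(1+\gamma)/2$. Let $p_x$ be the variation distance between $Q_0$ and $Q_1$. Their pointwise minimum has total mass $1-p_x$, and their pointwise maximum has total mass $1+p_x$. Independently for each $x$, the procedure acts as follows.

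- With probability $1-p_x$, it draws the labels from $\min(Q_0,Q_1)$, normalized.
- Otherwise, it puts $x$ in $R$, reads $z_x$, and draws the labels from $Q_{z_x}-\min(Q_0,Q_1)$, normalized.

The labels are thus distributed exactly as $Q_{z_x}$, and $R$ does not depend on $z$. By Cauchy–Schwarz, applied to the minimum and the maximum,
$$1-r_x\gamma^2\ \le\ (1-\gamma^2)^{r_x}=\Big(\sum_y\sqrt{Q_0(y)Q_1(y)}\Big)^2\ \le\ (1-p_x)(1+p_x).$$
So $p_x\le\gamma\sqrt{r_x}$. Using the concavity of the square root, we get
$$\Pr[S\subseteq R]=\mathrm E\Big[\prod_{x\in S}p_x\Big]\le\gamma^d\cdot\mathrm E\Big[\prod_{x\in S}r_x\Big]^{1/2}\le\gamma^d\cdot(m/N)^{d/2}.$$
For the last step, note that $\prod_{x\in S}r_x$ counts the ways to pick one sample-point at each position of $S$. There are at most $m^d$ candidate tuples of distinct indices, and each qualifies with probability at most $N^{-d}$. ∎

Now consider any algorithm that takes $m\le2^{-25}N/\epsilon^2$ sample-points, and generate its sample as in Claim 6. Then $\Pr[S\subseteq R]\le2^{-8d}$ for every set $S$ of $d$ positions. The probability that $R$ contains $d$ positions of a single block is therefore at most
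$$t\cdot\binom kd\cdot2^{-8d}\ \le\ 2^d\cdot2^{5d}\cdot2^{-8d}\ \le\ \frac14 .$$
For every other value of $R$, Claim 5 implies that the restriction of $z$ to $R$ is uniformly distributed, whether $z$ is drawn uniformly from $C^t$ or from $(C')^t$. So the algorithm's acceptance probabilities in these two cases differ by at most $1/4$, whereas those of a tester must differ by at least $1/3$.

**Summary.** Testing $\mathcal D$ requires more than $2^{-25}N/\epsilon^2=\Omega(T/\epsilon^2)$ sample-points. Since $T\ge\log_2n$ and $T=O(M/\log n)$, the protocol of Section 3 is doubly-sublinear. We have proved the following, which contains [8, Thm. 3].

**Theorem 7** (main result): *Let $t:\mathbb N\to\mathbb N$ satisfy $1\le t(n)=O(n/\log n)$, and let $T(n)=t(n)\log_2n$ and $M(n)=\lfloor2n^2/t(n)\rfloor$. There is a property of distributions over $[M(n)]$ such that the following hold for all sufficiently large $n$ and all $\epsilon\in(0,1/20]$, with implied constants that depend on neither $n$ nor $\epsilon$.*

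1. *Learning the property requires $\Omega(M(n)/\epsilon^2)$ sample-points, and in particular $\Omega(n)$.*
2. *For testing the property, $\Theta(T(n)/\epsilon^2)$ sample-points are necessary and sufficient.*
3. *The property has a two-message ds-IPP with verifier sample complexity $O(1/\epsilon^2)$, honest-prover sample complexity $O(T(n)/\epsilon^2)$, and $O(\epsilon^{-2}\log n)$ bits of communication.*

*The upper bounds in Items 2 and 3 hold for all $\epsilon\in(0,1]$.*

## References

[1] Noga Amir, Oded Goldreich, and Guy N. Rothblum. Doubly Sub-linear Interactive Proofs of Proximity. In *16th ITCS*, LIPIcs, Volume 325, pages 6:1–6:25, 2025.

[2] Eli Ben-Sasson, Prahladh Harsha, and Sofya Raskhodnikova. Some 3CNF Properties Are Hard to Test. *SIAM Journal on Computing*, Vol. 35 (1), pages 1–21, 2005.

[3] Clément Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

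[4] Clément Canonne, Sam Polgar, Aditya Vikram Singh, Sri Aravindan Thyagarajan, and Joy Qiping Yang. Verification of Statistical Properties: Redefining the Possible. *ECCC*, TR25-199, 2025. Also arXiv:2611.26951.

[5] Alessandro Chiesa and Tom Gur. Proofs of Proximity for Distribution Testing. In *9th ITCS*, LIPIcs, Volume 94, pages 53:1–53:14, 2018.

[6] Alexandre Duc, Stefan Dziembowski, and Sebastian Faust. Unifying Leakage Models: From Probing Attacks to Noisy Leakage. In *EUROCRYPT*, 2014.

[7] Oded Goldreich, Tal Herman, and Guy N. Rothblum. Interactive proof systems for FARNESS. Manuscript, December 2025.

[8] Oded Goldreich and Guy N. Rothblum. On doubly-efficient interactive proofs for distributions. *ECCC*, TR25-200, 2025. We refer to the version of December 3, 2025. Revision 1 is titled *On doubly-sublinear interactive proofs for distributions*.

[9] Shafi Goldwasser, Guy N. Rothblum, Jonathan Shafer, and Amir Yehudayoff. Interactive Proofs for Verifying Machine Learning. In *12th ITCS*, 2021.

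[10] Tal Herman and Guy N. Rothblum. Proving Natural Distribution Properties is Harder than Testing Them. *ECCC*, TR25-152, 2025.

[11] Wassily Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, Vol. 58 (301), pages 13–30, 1963.

[12] Rom R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, Vol. 117, pages 739–741, 1957.
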